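# A Short Proof of the Regret Bound for Online Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Snyder et al. state an $\tilde O(\mathrm{poly}(\mathcal L)\sqrt T)$ regret bound for a Follow-the-Perturbed-Leader controller that steers a linear system around obstacles. We prove the bound from first principles, for the same controller, exponential perturbation and comparator class. The key step bounds the distance between consecutive policies by second differences of an optimal value, which a shift of the noise shows to be small on average. The bound holds with any subroutine that solves the policy update to average accuracy $O(T^{-1/2})$. This condition cannot be dropped: the subroutine proposed in the original paper does not always solve the update, and with it the regret can be nearly linear.

## 1 Introduction

A robot following a planned path must keep clear of obstacles while disturbances push it off course. Snyder et al. [1] measure its success by regret against the best feedback policy in hindsight. Their main result (Theorem 2 there) says that Follow the Perturbed Leader (FPL), with a subroutine optimizing its update, has regret $\tilde O(\mathrm{poly}(\mathcal L)\sqrt T)$. Here $T$ is the horizon and $\mathcal L$ measures the size of the instance.

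The original proof has several layers. It truncates the state history, bounds the resulting change in the nearest-obstacle reward, and resolves a circular dependence between the history length and the state bound. It then invokes a theorem on FPL with memory [2], which rests on the non-convex stability analysis of Suggala and Netrapalli [3].

**Statement of Contributions.** We replace this chain, including the imported theorems, by two short lemmas and a telescoping sum (Appendix A). The main simplification is in the stability lemma, which needs no monotonicity lemmas, no case analysis and no auxiliary noise. The proof uses neither truncated states nor rewards with memory.

One part of the original statement needs correction. It names a particular game-based subroutine as the optimizer of the update. Our bound holds for every subroutine, that one included, with an additive term for its optimization error. It gives the stated rate whenever the subroutine does optimize the update. Read as an unconditional guarantee for the named subroutine, the statement is false, as we prove in Appendix B.

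## 2 Related Work

**Non-convex online learning.** Our telescoping sum is the "be-the-leader" argument of Kalai and Vempala [4], from whom we also take the device of shifting exponential noise. Agarwal, Gonen and Hazan [5] extended FPL to non-convex Lipschitz losses, and [3] obtained the $\sqrt T$ rate. The proof in [3] uses two monotonicity lemmas and splits into cases according to whether a coordinate carries a large share of the movement. Later work follows that argument [6] or imports its conclusion [7].

Our Lemma 2 is the estimate of [3] with a different proof. We keep two of their ideas: shifting one coordinate by a multiple of the dimension times the Lipschitz constant, and absorbing the unknown distance into the other side of an inequality.

**Arguments through the optimal value.** Abernethy et al. [8] analyze linear FPL through the curvature of a smoothed optimal value. The closest short argument in the non-convex setting is in Hazan's book [9, Lemma 14.3]. It also uses the optimal perturbed value, comparing one more loss with an increase in the variance of the perturbation and appealing to the symmetry of the noise. We use a deterministic shift in place of that comparison. The distribution then enters only in one line, which applies directly to the one-sided exponential noise prescribed in [1].

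**Online learning for control.** Disturbance-action policies and their analysis by truncation are due to Agarwal et al. [10]. We avoid truncation by comparing the true state with the counterfactual state of the current policy. The resulting recursion is the tracking identity of Xu [11, Eq. (6)] with zero corrective input, and we claim no novelty for it.

## 3 Problem Formulation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the sum of absolute entries. After a stabilizing feedback is absorbed into $A$, the deviation from the planned path obeys

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad 0\le t<T.\tag{1}$$

The residual input is $u_t=M_tz_t$, where $z_t=(1,w_{t-1},\dots,w_{t-H})$, $H<T$, and $w_s=0$ for $s<0$. The leading $1$ supplies a bias.

We regard the gain $M_t$ as a vector of dimension $d=d_u(1+Hd_x)$, where $d_x$ and $d_u$ are the state and input dimensions. It lies in a nonempty compact set $\mathcal M\subseteq[-D,D]^d$. In [1], $\mathcal M$ is a norm ball of radius $D$.

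### 3.1 Safety Controller Objective

After round $t$, the controller sees a nonempty finite set of obstacles $p_t^j$ and earns $c_t(x_{t+1},u_t)$, where

$$c_t(x,u)=\min_j\|x-p_t^j\|^2-x^\top Q_tx-u^\top R_tu.$$

This is the reward used in the algorithm and the proof of [1]. Appendix A.4 covers the variant with a longer safety horizon.

We assume that, for constants $S,\beta,W,\xi\ge1$,

$$\sum_{k\ge0}\|A^k\|\le S,\qquad \|B\|\le\beta,\qquad \|x_0\|,\|w_t\|,\|p_t^j\|\le W,\qquad \|Q_t\|,\|R_t\|\le\xi.$$

The hypothesis $\|A\|\le1-\gamma$ of [1] gives $S=1/\gamma$. The instance complexity is $\mathcal L=d_x+d_u+D+S+\beta+W+\xi$.

### 3.2 Regret Framework

Let $x_t^M$ be the state that results from using the fixed gain $M$ from the start. Define

$$\ell_t(M)=c_t(x_{t+1}^M,Mz_t),\qquad 
\mathrm{Reg}_T=\max_{M\in\mathcal M}\sum_{t<T}\ell_t(M)-\sum_{t<T}c_t(x_{t+1},u_t).$$

The disturbances, obstacles and cost matrices are arbitrary but fixed in advance. As in the result of [2] on which [1] relies, we bound the expected regret over the controller's randomness. The bound is uniform over all such sequences.

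## 4 Methodology, Algorithm, and Regret Bound

### 4.1 Intuition

The controller loses reward in two ways: it learns of the best gain one round late, and its state still reflects earlier gains. Both losses are bounded by a multiple of the total movement of the gains.

The gain can move far only if two distant points are nearly tied in the perturbed objective. Tilting that objective one way then favors the first point, and tilting it the other way favors the second. The optimal value therefore has a large second difference as a function of the tilt. Its first differences are bounded, so its second differences average to little under widely spread noise.

### 4.2 Algorithm Exposition and Regret Bound

Define the perturbed cumulative reward

$$F_t(M)=\langle\sigma,M\rangle+\sum_{s<t}\ell_s(M).$$

> **Algorithm 1** (Online Learning Control [1]).
>
> 1. Draw $\sigma\in\mathbb R^d$ once, with independent exponential entries of rate $\eta$.
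> 2. Choose $M_0,\dots,M_H\in\mathcal M$ arbitrarily, for example at random.
> 3. For $t=0,\dots,T-1$: apply $u_t=M_tz_t$, observe the state and obstacles, and recover $w_t$ from (1). If $t\ge H$, obtain $M_{t+1}\in\mathcal M$ from a subroutine for maximizing $F_{t+1}$.

The multiplier $\lambda$ on the perturbation in [1] is absorbed into $\eta$. The subroutine may be randomized and may depend on the past. Its errors are

$$\epsilon_t=\max_{\mathcal M}F_t-F_t(M_t),\qquad \mathcal E=\sum_{t=H+1}^T\epsilon_t.$$

We use three constants, each polynomially bounded in $\mathcal L$ and $H$:

$$\rho=SW(1+\beta dD),\qquad C=2\rho(2+\xi),\qquad G=CW(1+S\beta).$$

**Theorem 1 (Regret bound).** *With $\eta=1/(2G\sqrt{SdT})$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le 8dDG\sqrt{SdT}+4SdDG(H+1)+4S\,\mathbb E\,\mathcal E.$$

*In particular, if $H=O(\log T)$ and the subroutine optimizes the updates to average accuracy $O(T^{-1/2})$, then*

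$$\mathbb E\,\mathrm{Reg}_T=\tilde O\big(\mathrm{poly}(\mathcal L)\sqrt T\big).$$

The conclusion is unchanged if $H\le\mathrm{poly}(\mathcal L)\log T$. Appendix A gives the proof. Appendix B.1 lists subroutines with the required accuracy, one of which works on every instance.

## 5 Conclusion and Limitations

The regret bound follows from one inequality for an optimal value and one recursion for the state. We have not optimized the polynomial in $\mathcal L$, and we do not treat environments that react to the controller's random draw.

Like the original theorem, Theorem 1 concerns regret and makes no statement about running time. We do not recover the separate claim in [1] that the update can always be computed efficiently. The argument given for it fails by Proposition 4, and the closely related weighted maximin dispersion problem on a ball is NP-hard [12].

## Appendix A: Full Regret Proof

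### A.0 Outline of Proof

Let $V=\sum_{t<T}\|M_{t+1}-M_t\|_1$ be the total movement of the gains.

1. Each update moves the gain little in expectation (A.1).
2. The reward earned is at least $\sum_t\ell_t(M_{t+1})-SGV$ (A.2).
3. The sum $\sum_t\ell_t(M_{t+1})$ is nearly as large as the reward of the best fixed gain (A.3).

### A.1 Bounding the Movement of the Gains

**Lemma 2 (Stability).** *Fix a continuous $f:\mathcal M\to\mathbb R$ and a function $g:\mathcal M\to\mathbb R$ that is $G$-Lipschitz for $\|\cdot\|_1$. Let random points $m,m'\in\mathcal M$ maximize $f+\langle\sigma,\cdot\rangle$ and $f+g+\langle\sigma,\cdot\rangle$, with random errors $\epsilon$ and $\epsilon'$ respectively. Then*

$$\mathbb E\|m-m'\|_1\le 8\eta d^2GD+\mathbb E(2\epsilon+\epsilon')/G.$$

*Proof.* Put $\delta=\|m-m'\|_1$, $h=2dG$, and

$$\Phi(s)=\max_{M\in\mathcal M}\{f(M)+\langle s,M\rangle\},\qquad s\in\mathbb R^d.$$

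The objective $f+\langle\sigma,\cdot\rangle$ equals $\Phi(\sigma)-\epsilon$ at $m$. At $m'$ it is at least $\Phi(\sigma)-\epsilon-\epsilon'-G\delta$, because $m'$ trails $m$ by at most $\epsilon'$ once $g$ is added, and $g(m')-g(m)\le G\delta$.

Let $e_i$ be the $i$th coordinate vector. Bound $\Phi(\sigma+he_i)$ from below using whichever of $m,m'$ has the larger $i$th coordinate, and bound $\Phi(\sigma-he_i)$ using the other. This gives

$$\Delta_i:=\Phi(\sigma+he_i)+\Phi(\sigma-he_i)-2\Phi(\sigma)\ \ge\ h|m_i-m_i'|-G\delta-2\epsilon-\epsilon'.$$

Averaging over $i$ and using $h/d=2G$, we obtain

$$G\delta\le\frac1d\sum_{i=1}^d\Delta_i+2\epsilon+\epsilon'.\tag{2}$$

Now $\Delta_i=\psi(\sigma+he_i)-\psi(\sigma)$, where $\psi(s)=\Phi(s)-\Phi(s-he_i)+hD$. Since $\mathcal M\subseteq[-D,D]^d$, we have $0\le\psi\le2hD$. The exponential distribution is memoryless, so

$$\mathbb E\,\psi(\sigma)\ge\mathbb E\big[\psi(\sigma)\mathbf 1_{\sigma_i\ge h}\big]=e^{-\eta h}\,\mathbb E\,\psi(\sigma+he_i).$$

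Hence $\mathbb E\Delta_i\le(1-e^{-\eta h})\,2hD\le2\eta h^2D=8\eta d^2G^2D$. Take expectations in (2) and divide by $G$. ∎

### A.2 Bounding the Effect of the Dynamics

**Lemma 3 (Tracking).** *Each $\ell_t$ is $G$-Lipschitz for $\|\cdot\|_1$. For every sequence $M_0,\dots,M_T\in\mathcal M$,*

$$\sum_{t<T}\big[\ell_t(M_{t+1})-c_t(x_{t+1},u_t)\big]\le SGV.$$

*Proof.* The entries of $z_t$ are at most $W$ in absolute value, so $\|Mz_t\|\le W\|M\|_1$ for every matrix $M$. Unrolling (1) gives

$$x_t=A^tx_0+\sum_{s<t}A^{t-1-s}(Bu_s+w_s).$$

Thus, under any sequence of gains in $\mathcal M$, we have $\|u_t\|\le dDW\le\rho$ and $\|x_t\|\le S(\beta dDW+W)=\rho$. The same formula gives

$$\|x_t^M-x_t^{M'}\|\le S\beta W\|M-M'\|_1.\tag{3}$$

On the region $\|x\|,\|u\|\le\rho$, each squared distance in $c_t$ is $4\rho$-Lipschitz and each quadratic penalty is $2\xi\rho$-Lipschitz. Taking a minimum preserves a Lipschitz bound, so $c_t$ is $C$-Lipschitz in each argument there. By (3), $\ell_t$ has Lipschitz constant at most $C(S\beta W+W)=G$.

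Let $y_t=x_t-x_t^{M_t}$, so that $y_0=0$. In round $t$, the controller and the fixed policy $M_t$ apply the same input and meet the same disturbance. Therefore

$$y_{t+1}=Ay_t+\big(x_{t+1}^{M_t}-x_{t+1}^{M_{t+1}}\big).$$

Unrolling this recursion and using (3) gives $\sum_{t<T}\|y_{t+1}\|\le S^2\beta WV$. Finally,

$$\ell_t(M_{t+1})-c_t(x_{t+1},u_t)\le C\|y_{t+1}\|+CW\|M_{t+1}-M_t\|_1,$$

and the right sides sum to at most $CW(S^2\beta+1)V\le SGV$. ∎

### A.3 Finalizing the Regret Bound

*Proof of Theorem 1.* For $H\le t<T$,

$$\max F_{t+1}=F_t(M_{t+1})+\ell_t(M_{t+1})+\epsilon_{t+1}\le\max F_t+\ell_t(M_{t+1})+\epsilon_{t+1}.$$

For $t<H$, the same upper bound holds with $2dDG$ in place of $\epsilon_{t+1}$, since $\ell_t$ varies by at most $2dDG$ on $\mathcal M$. Sum over $t$, use $|\langle\sigma,M\rangle|\le D\|\sigma\|_1$ in both $F_0$ and $F_T$, and apply Lemma 3:

$$\mathrm{Reg}_T\le2D\|\sigma\|_1+2dDGH+\mathcal E+SGV.\tag{4}$$

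Each of the first $H+1$ terms of $V$ is at most $2dD$. To each later term apply Lemma 2 with $f=\sum_{s<t}\ell_s$ and $g=\ell_t$, which do not depend on $\sigma$. This gives

$$\mathbb EV\le2dD(H+1)+8\eta d^2GDT+3\,\mathbb E\,\mathcal E/G.$$

Since $\mathbb E\|\sigma\|_1=d/\eta$ and $S\ge1$, inequality (4) yields

$$\mathbb E\,\mathrm{Reg}_T\le\frac{2dD}{\eta}+8\eta Sd^2G^2DT+4SdDG(H+1)+4S\,\mathbb E\,\mathcal E.$$

For the stated $\eta$, each of the first two terms equals $4dDG\sqrt{SdT}$. ∎

### A.4 Technical Notes

The proof uses only two facts about the features and rewards. The $z_t$ are fixed and have bounded entries, and the $c_t$ are fixed and Lipschitz on the reachable region. It therefore covers the other variants mentioned in [1].

**Disturbance matrices.** If the disturbance enters (1) as $Ew_t$, replace $W$ by $W\max(1,\|E\|)$.

**Longer safety horizons.** The problem statement of [1] also considers the rewards

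$$\min_{1\le\tau\le L}\min_j\|x_{s+\tau}-p_s^j\|^2-\|x_s\|_Q^2-\|Kx_s+u_s\|_R^2,$$

where $K$ is the stabilizing feedback. Stack the recent history as $\hat x_t=(x_t,\dots,x_{t-L},u_{t-1},\dots,u_{t-L})$, with zeros at negative times. The reward above is a function of $\hat x_{s+L}$, and is again a minimum of quadratics.

The stacked state obeys a system of the form (1) with $\|\hat B\|\le\beta+1$. The matrix $\hat A^k$ consists of the blocks $A^{k-j}$ for $0\le j\le\min(k,L)$, plus a shift of norm at most $1$ that vanishes for $k\ge L$. Hence $\sum_k\|\hat A^k\|\le(L+1)S+L$. So Algorithm 1, run for $T+L$ rounds and given these rewards as they become known, attains the same rate with $L$ and $\|K\|$ counted in $\mathcal L$.

## Appendix B: The Subroutine and Its Correctness

Nothing in this appendix is used in Appendix A.

### B.1 Solving the FPL Sub-Problem

Accuracy $T^{-1/2}$ is always attainable. The function $F_t$ is Lipschitz for $\|\cdot\|_1$ with constant $\Lambda=TG+\max_i\sigma_i$, so it suffices to search a net of $\mathcal M$ of radius $T^{-1/2}/\Lambda$. This takes time exponential in $d$.

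When $\mathcal M$ is a Euclidean ball, two cases are easier, because $x_t^M$ is affine in $M$.

- With one obstacle per round, $F_t$ is quadratic and the update is a single trust-region problem.
- If $Q_t\succeq I$ and $R_t\succeq0$, then $F_t$ is concave and the update is a convex program. Indeed, $\min_j\|x-p_t^j\|^2-\|x\|^2$ is a minimum of affine functions.

### B.2 Failure of the Game Subroutine

Algorithm 2 of [1] replaces each minimum over obstacles by a weighted average. It alternates between maximizing the resulting quadratic over $\mathcal M$ and updating the weights, and it returns the last maximizer. Its analysis appeals to a theorem on convex-concave games, but the payoff need not be concave in $M$. The following example defeats every rule for choosing the weights.

**Proposition 4.** *There is a scalar instance with two fixed obstacles and no disturbances on which Algorithm 1 with this subroutine satisfies*

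$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T}{12800\,(H+1)^2}-\frac1{100}$$

*for every $\eta$ and every number of inner iterations. For $H=O(\log T)$, this is $\Omega(T/\log^2T)$.*

*Proof.* Take $A=0$, $B=1$, $x_0=w_t=0$, $Q_t=R_t=1/4$, and obstacles at $\pm1$. Let $\mathcal M$ be the Euclidean unit ball in dimension $d=H+1$. Write $b$ for the first (bias) entry of $M$, and $b_t$ for that of $M_t$.

Then $x_{t+1}=u_t=b_t$, and round $t$ earns

$$(1-|b_t|)^2-b_t^2/2\le1-|b_t|.$$

The gain $M=0$ earns $1$ in every round, so $\mathrm{Reg}_T\ge\sum_{t<T}|b_t|$.

With weights $\alpha$ and $1-\alpha$ on the two obstacles, the reward is replaced by $b^2/2+2(1-2\alpha)b+1$. So for $t>H$, whatever weights the subroutine reaches, $M_t$ maximizes

$$tb^2/2+\langle v,M\rangle$$

over the unit ball, for some $v=\sigma+\theta e_1$ with $|\theta|\le2t$.

Put $\mu=1/\eta$. By Markov's inequality, the event $\{\sigma_1\ge\mu,\ \|\sigma\|_1\le4d\mu\}$ has probability at least $1/e-1/4>1/10$. On this event, $|b_t|\ge1/(10d)$ in both of the following ranges.

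- **If $t\ge16d\mu$,** compare $M_t$ with the better of $\pm e_1$. This gives $tb_t^2/2+|v_1|+\|\sigma\|_1\ge t/2+|v_1|$, so $b_t^2\ge1/2$.
- **If $t\le\mu/4$,** then $v_1\ge\mu/2$ and $\|v\|\le5d\mu$. The point $v/\|v\|$ maximizes the linear term, so $M_t$ must do at least as well as it on the quadratic term. Hence $|b_t|\ge v_1/\|v\|\ge1/(10d)$.

If $\mu\le T/(32d)$, the first range contains every $t\ge T/2$. Otherwise, the second contains every $t\le T/(128d)$. In either case, at least $T/(128d)-d$ of the rounds $H<t<T$ are covered. The regret is nonnegative off the event, so

$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{10}\cdot\frac1{10d}\Big(\frac{T}{128d}-d\Big),$$

which is the stated bound. ∎
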